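\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{times,amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproblem}{Problem}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{{\LARGE {\bf Optimal Approximation of Minimal Reachability\\ for Polylogarithmic Eigenvalue Multiplicity}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how few states of a linear time-invariant system must be actuated to make a given state transfer feasible, exactly or up to a relative squared error $\delta$. Let $n$ be the dimension, let $\mu$ be the largest geometric multiplicity of an eigenvalue, and set
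\[
\rho(\mu,L)=\min_{0<\theta\le 1/2}\frac{L-\mu\ln(1-\theta)}{2\theta}.
\]
For arbitrary rational data, we give a randomized algorithm that runs in expected polynomial time and makes the transfer exactly feasible with at most $(1+o(1))\rho(\mu,\ln n)$ times the minimum number of actuators. For symmetric systems, a deterministic algorithm attains error $\delta$ with at most $\rho(\mu,\ln\min\{n,1/\delta\})+2$ times that minimum. When $\mu$ is at most polylogarithmic in $n$, we prove that improving either ratio by any constant factor is NP-hard. For the first ratio, this holds at every fixed error $\delta<1$. For the second, it holds for all $\delta$ that are sufficiently small in terms of the factor, even on weighted consensus networks. These results sharpen the NP-hardness theorem of \cite{tjp} to an exact threshold, and replace the approximation guarantee stated there, which was refuted in \cite{jopt}.
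\end{abstract}

\section{Introduction}

In a power grid, a neural circuit or a network of agents, only a few states can be equipped with actuators. Often the task is also limited to a single transfer, such as the move to one operating point. Two questions then arise:
\begin{enumerate}[i.]
\item how close to the minimum number of actuators can an efficient design procedure come?
\item how much does it help to tolerate an error in the final state?
\end{enumerate}

Tzoumas, Jadbabaie and Pappas \cite{tjp} introduced this \emph{minimal reachability problem} and proved that it is NP-hard. They also stated \cite[Theorem 3]{tjp} that a greedy algorithm attains relative squared error $\delta$ with at most $\lceil\ln(1/\delta)\rceil$ times the number of actuators that the exact transfer needs. Jadbabaie, Olshevsky, Pappas and Tzoumas \cite{jopt} later found that the supermodularity property behind this statement is false. Using the hardness of variable selection \cite{fkt}, they ruled out a ratio of $2^{\log^{1-c}n}$ for every $c>0$, unless NP has randomized quasi-polynomial algorithms. The recent survey \cite{survey} reports the same bound. The authors of \cite{jopt} noted that no algorithm was known to have a better guarantee than actuating every state, and they asked which properties of the system matrix $A$ make the problem approximable.

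In this paper, we answer both questions above in terms of the largest geometric multiplicity $\mu$ of an eigenvalue of $A$. The answer is the function $\rho(\mu,L)$ of the abstract. It equals $L+\mu\ln2$ for $\mu\le L/(1-\ln2)$, and it is asymptotic to $\mu/2$ as $\mu/L$ grows. For rational data we prove the following.
\begin{itemize}
\item \emph{General systems.} The exact transfer can be made feasible with ratio $(1+o(1))\rho(\mu,\ln n)$, for every $A$ (Theorem~\ref{th:general}). The algorithm is randomized, and there is a deterministic one for diagonalizable $A$ (Theorem~\ref{th:greedy}).
\item \emph{Symmetric systems.} Error $\delta$ can be attained deterministically with ratio $\rho(\mu,\ln\min\{n,1/\delta\})+2$ (Theorem~\ref{th:greedy}).
\item \emph{Optimality.} For every $\gamma>0$ and for $\mu$ at most polylogarithmic in $n$, it is NP-hard to attain $1-\gamma$ times either ratio (Theorem~\ref{th:hard}). For general systems, this holds even at error $1-\gamma$. For symmetric systems, it holds for all $\delta\le\delta_0(\gamma)$. The range extends to $\mu\le 2^{(\ln n)^{1-c}}$ if NP has no quasi-polynomial algorithms.
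\end{itemize}
Thus, in this range of $\mu$, tolerating an error helps for symmetric systems and does not help in general. The ratio $\lceil\ln(1/\delta)\rceil$ of \cite{tjp} is attainable if $A$ is symmetric and has distinct eigenvalues. Unless $\mathrm P=\mathrm{NP}$, neither condition can be dropped.

Our reduction follows the outline of the proofs of the $\ln n$ threshold for set cover \cite{feige,mosh,ds}. We replace Feige's partition systems by families of linear tests, whose sizes produce the function $\rho$, and we derandomize them with the splitting method of \cite{nss}. Prescribing the eigenvectors of $A$ is an idea of Olshevsky \cite{olsh}, and replicating constraints to neutralize auxiliary states comes from \cite{jopt}. Our general algorithm alternates sampling with the generation of constraints, in the spirit of \cite{clarkson} and of the round-or-cut method \cite{carr}. Its analysis describes each unsuccessful sample by a few of its elements, as in the counting method of \cite{kw}.

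Other related studies concern controllability and observability. Minimal controllability has approximation threshold $\Theta(\log n)$ \cite{olsh}, and for distinct eigenvalues it is a set cover problem \cite{pequito}. Bounded geometric multiplicity is used in \cite{bj} for actuator selection under a controllability constraint, and in \cite{zxl} for observability under sensor failures. These problems concern a full rank condition, whereas reachability concerns the membership of one vector in a subspace.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:hard} contains the lower bounds and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:ex} discusses the threshold, and Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$, $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For a square matrix $A$, we set
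\[
\mu(A)=\max_{\lambda\in\mathbb C}\dim\ker(A-\lambda I).
\]
Diagonalizable means diagonalizable over $\mathbb C$. A \emph{consensus matrix} is the negative of the Laplacian of a connected undirected graph with positive edge weights. In particular, it is symmetric.

\subsection{Model}

We consider the system
\begin{equation}\label{eq:dyn}
\dot x=Ax+Bu,
\end{equation}
whose $n\ge2$ states are also called nodes. The matrix $B$ is diagonal and zero-one, and we identify it with the set $S=\{i:B_{ii}=1\}$ of actuated nodes. Let
\[
\mathcal S(S)=\mathrm{span}[B|AB|\ldots|A^{n-1}B].
\]
For $t_1>t_0$, the transfer from $x(t_0)$ to $x(t_1)$ is feasible if and only if
$v=x(t_1)-e^{A(t_1-t_0)}x(t_0)$
lies in $\mathcal S(S)$ \cite{chen}. More generally, the least possible error in the final state is the distance from $v$ to $\mathcal S(S)$. As in \cite{tjp}, the algorithms receive $v$ as input.

\begin{myassump}
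The matrix $A$ and the vector $v\neq0$ are rational. Running times are measured in bit operations.
\end{myassump}

\subsection{Minimal Reachability Problems}

Define
\begin{align*}
\err(S)&=\mathrm{dist}(v,\mathcal S(S))^2/\|v\|^2,\\
\opt&=\min\{|S|:\err(S)=0\}.
\end{align*}

\begin{myproblem}[Minimal Reachability at Tolerance $\delta$]\label{pr:1}
Given $A$, $v$ and a rational $\delta\in[0,1)$, find a small set $S$ with $\err(S)\le\delta$.
\end{myproblem}

An algorithm has \emph{ratio} $r$ if its output satisfies $|S|\le r\cdot\opt$. For $\delta=0$, this is ordinary approximation of \cite[Problem 1]{tjp}. For $\delta>0$, it is the comparison made in \cite[Theorem 3]{tjp}, whose parameter $\epsilon$ equals $\delta\|v\|^2$.

For $\mu\ge0$, $L>0$ and $0<\theta\le1/2$, let
\[
\rho_\theta(\mu,L)=\frac{L-\mu\ln(1-\theta)}{2\theta},\qquad \rho=\min_\theta\rho_\theta .
\]
The function $\rho$ increases in both arguments, and $\rho(\mu,cL)\le c\rho(\mu,L)$ for $c\ge1$. Since $\theta\le-\ln(1-\theta)\le\theta+\theta^2$, we have
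\begin{gather}
L+\mu/2\le\rho(\mu,L)\le L+\mu\ln2,\label{eq:rho1}\\
\rho_\theta(\mu,L)\le L/(2\theta)+(1+\theta)\mu/2.\label{eq:rho2}
\end{gather}
We also use the function
\[
\Gamma(\kappa)=\max_{0\le\theta\le1/2}\{2\theta+\kappa\ln(1-\theta)\},\qquad\kappa\ge0.
\]
It is $1$-Lipschitz, takes values in $[0,1]$, and vanishes for $\kappa\ge2$. Differentiation gives
\begin{equation}\label{eq:Gamma}
\Gamma(\kappa)=\begin{cases}1-\kappa\ln2,&0\le\kappa\le1,\\ 2-\kappa-\kappa\ln(2/\kappa),&1\le\kappa\le2.\end{cases}
\end{equation}
By the definitions, $\rho(\mu,L)$ is the largest $t$ with $t\,\Gamma(\mu/t)\le L$.

\section{Main Results}

We first show that it is hard to beat $\rho$, and then give algorithms that attain it.

\subsection{Intractability of the Minimal Reachability Problems}\label{sec:hard}

In the next theorem, $\mu(n)$ is a positive integer and $\delta(n)$ is a rational number, both computable in time polynomial in $n$.

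\begin{mytheorem}\label{th:hard}
For every $\gamma\in(0,1)$ there is $\delta_0>0$ with the following property. Suppose that $\mu(n)=(\ln n)^{O(1)}$ and $0\le\delta(n)\le\delta_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm for Problem~\ref{pr:1} attains either of the following:
\begin{enumerate}[(a)]
\item ratio $(1-\gamma)\rho(\mu(n),\ln n)$ at tolerance $1-\gamma$, on the diagonalizable matrices with $\mu(A)\le\mu(n)$;
\item ratio $(1-\gamma)\rho(\mu(n),\ln\min\{n,1/\delta(n)\})$ at tolerance $\delta(n)$, on the consensus matrices with $\mu(A)\le\mu(n)$. Here $1/0=\infty$.
\end{enumerate}
Randomized algorithms are excluded as well, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For deterministic algorithms and any fixed $c\in(0,1)$, the conclusion extends to $\mu(n)\le2^{(\ln n)^{1-c}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.
\end{mytheorem}

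The reduction starts from the following problem.

\begin{mydef}[Label Cover]
An instance of size $N$ is a bipartite multigraph $(\mathcal U,\mathcal W,\mathcal E)$ with $|\mathcal E|\le N$ and no isolated vertices, together with a possibly partial map $f_\xi:[N]\to[N]$ for each edge $\xi$. A labeling of the vertices by elements of $[N]$ satisfies $\xi=(u,w)$ if $f_\xi$ maps the label of $u$ to that of $w$. The \emph{value} is the largest fraction of edges satisfied by a labeling.
\end{mydef}

We use two known results. For every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-c}$ \cite[Corollary 1.4]{ds}. For every $c\in(0,1)$, satisfiability reduces in quasi-polynomial time to distinguishing value $1$ from value at most $2^{-(\ln N)^{1-c}}$ \cite{almss,raz}.

Let $z=(0,\ldots,0,1)^T\in\mathbb Z^\mu$.

\begin{mydef}[Test]
A \emph{test} is a map $a:[D]\times[N]\to\mathbb Z^\mu$ such that $z\in\mathrm{span}\{a(j,\lambda):j\in[D]\}$ for every label $\lambda\in[N]$. It \emph{rejects} a set $X\subseteq[D]\times[N]$ if $z\notin\mathrm{span}\,a(X)$. The set $X$ is \emph{rainbow} if its elements have distinct labels.
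\end{mydef}

The function $\rho$ enters the reduction through the next lemma.

\begin{mylemma}\label{lem:tests}
For every $\beta\in(0,1/4)$ there are integers $D$ and $L_0$ with the following property. Let $L\ge L_0$, $\mu$, $N$ and $t$ be positive integers with
\[
L/2\le t\le(1-\beta)\rho(\mu,L).
\]
In time polynomial in $N$, $\mu$ and $e^L$, one can construct a nonempty list of at most $N^2e^{(1-\beta/2)L}$ tests, such that every rainbow set of size at most $Dt$ is rejected by at least a fraction $e^{-(1-\beta/2)L}$ of the list.
\end{mylemma}

We say that a set of column indices \emph{solves} a matrix with $\mu$ rows if the span of these columns contains $z$.

\begin{mylemma}\label{lem:systems}
Let the parameters be as in Lemma~\ref{lem:tests}. From a Label Cover instance of size $N$ one can construct, in time polynomial in $N$, $\mu$ and $e^L$, an integer $K\le DN$ and matrices $U_1,\ldots,U_p\in\mathbb Z^{\mu\times m}$, with $m\le DN^2$ and $p\le2N^{2D+2}e^{(1-\beta/2)L}$, such that:
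\begin{enumerate}[(i)]
\item if the value is $1$, some set of $K$ indices solves every $U_\ell$;
\item if the value is at most $\beta/(D^4t^2)$, every set of at most $(1-\beta)tK$ indices leaves at least a fraction $\phi=(\beta/4)e^{-(1-\beta/2)L}$ of the matrices unsolved.
\end{enumerate}
\end{mylemma}

The last lemma turns these matrices into eigenspaces of a system in which every node may be actuated.

\begin{mylemma}\label{lem:realize}
Let $U_1,\ldots,U_p\in\mathbb Z^{\mu\times m}$ have $z$ in their column spans, and let $Z$ and $n\ge4pZm$ be positive integers. In time polynomial in $n$ and the input length, one can construct instances $(A,v)$ and $(A',v')$ of dimension $n$, with $A$ diagonalizable, $A'$ a consensus matrix and $\mu(A),\mu(A')\le\mu$, such that:
\begin{enumerate}[(i)]
\item if some set of $K$ indices solves every $U_\ell$, then $\opt\le K$ in both instances;
\item if every set of at most $k$ indices leaves at least a fraction $\phi>0$ of the matrices unsolved, then every $S$ with $|S|\le k$ has $\err(S)\ge1-(k+1)/Z$ in the first instance, and $\err(S)\ge\phi(1-k/Z)/3$ in the second.
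\end{enumerate}
\end{mylemma}

\subsection{Approximation Algorithms for the Minimal Reachability Problems}\label{sec:alg}

In this subsection, $\mu=\mu(A)$ is arbitrary. Let $\pi$ range over the distinct monic irreducible factors over $\Q$ of the characteristic polynomial of $A$. There are at most $n$ of them, and they can be found in polynomial time \cite{lll}. We have
\[
\Q^n=\bigoplus_\pi M_\pi,\qquad M_\pi=\ker\pi(A)^n,
\]
and the corresponding projections $P_\pi$ are polynomials in $A$. Write $\gen{X}$ for the smallest $A$-invariant subspace of $\Q^n$ that contains $X$, and set
\[
v_\pi=P_\pi v,\qquad V_\pi(S)=\gen{P_\pi e_i:i\in S}.
\]
The rational vectors in $\mathcal S(S)$ form the space $\bigoplus_\pi V_\pi(S)$. We call $\pi$ \emph{open} if $v_\pi\notin V_\pi(S)$, and \emph{closed} otherwise. Hence $\err(S)=0$ if and only if all factors are closed. We discard the factors with $v_\pi=0$.

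The roots of $\pi$ are simple and, being conjugate, have the same geometric multiplicity as eigenvalues of $A$. Therefore, $\mu$ can be computed from the ranks of the matrices $\pi(A)$, and
\begin{equation}\label{eq:gens}
\dim_\Q\big(M_\pi/\pi(A)M_\pi\big)=\dim_\Q\ker\pi(A)\le\mu\deg\pi .
\end{equation}

\subsubsection{Diagonalizable and symmetric systems}

For diagonalizable $A$, the space $M_\pi$ is a vector space over the field $\Q[s]/(\pi)$, of dimension at most $\mu$. Let $r_\pi(S)$ be the dimension of $V_\pi(S)$ over this field. Given weights $w_\pi>0$, define
\[
\Phi(S)=\sum_{\pi\text{ open}}w_\pi(1-\theta)^{r_\pi(S)}.
\]
This potential gives credit to an actuator that enlarges $V_\pi(S)$, even if it does not reduce the distance to $v$.

\begin{algorithm}[h]
\caption{Greedy algorithm for diagonalizable $A$.}\label{alg:greedy}
\begin{algorithmic}
\REQUIRE $A$, $v$, $\delta$, weights $w_\pi$, rational $\theta\in(0,1/2]$.
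\STATE $S\leftarrow\emptyset$.
\WHILE{$\sum_{\pi\text{ open}}w_\pi>\delta$}
\STATE Add to $S$ a node $i$ that minimizes $\Phi(S\cup\{i\})$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{mytheorem}\label{th:greedy}
Algorithm~\ref{alg:greedy} runs in polynomial time and has the following guarantees.
\begin{enumerate}[(a)]
\item If $A$ is diagonalizable, $\delta=0$ and $w_\pi=1$, then $\err(S)=0$ and
$|S|\le\rho_\theta(\mu-1,\ln n)\,\opt+1$.
\item If $A$ is symmetric, $0<\delta<1$ and $w_\pi=\|v_\pi\|^2/\|v\|^2$, then $\err(S)\le\delta$ and
$|S|\le\lceil\rho_\theta(\mu-1,\ln(1/\delta))\,\opt\rceil$.
\end{enumerate}
In particular, for a suitable $\theta$ the ratio is at most $\rho(\mu,\ln n)+2$ for diagonalizable $A$, and at most $\rho(\mu,\ln\min\{n,1/\delta\})+2$ for symmetric $A$.
\end{mytheorem}

For $\mu=1$ and $\theta=1/2$, part (b) gives the ratio $\lceil\ln(1/\delta)\rceil$.

\subsubsection{General systems}

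With Jordan blocks, $V_\pi(S)$ can grow far more than $\mu$ times, and the potential above no longer applies. We instead draw a random sample of nodes. If the sample is unsuccessful, we examine it one level of the Jordan structure at a time, and extract linear inequalities that every optimal solution satisfies.

An \emph{item} is a pair $\alpha=(i,m)$ with $i\in[n]$ and $0\le m\le n$. For a fixed factor $\pi$, its vector is $b_\alpha=\pi(A)^mP_\pi e_i$, which lies in $V_\pi(S)$ whenever $i\in S$. Algorithm~\ref{alg:scan} receives $T$ slots, each of which is empty or holds an item $\alpha_j$. For every slot $j$, empty or not, it computes a vector $\chi_j$ of marks in $\{0,1/2,1\}$, indexed by all the items.

\begin{algorithm}[h]
\caption{Scan for the factor $\pi$.}\label{alg:scan}
\begin{algorithmic}
\STATE $V\leftarrow\{0\}$, and $\chi_j\leftarrow0$ for all $j\in[T]$.
\FOR{$h=1,\ldots,n$}
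\FOR{$j=1,\ldots,T$}
\STATE $H\leftarrow V+\gen{v_\pi}+\pi(A)^hM_\pi$.
\FORALL{items $\alpha$ with $\chi_j(\alpha)=0$}
\STATE If $v_\pi\in V+\gen{b_\alpha}$, set $\chi_j(\alpha)\leftarrow1$.
\STATE Otherwise, if $b_\alpha\notin H$, set $\chi_j(\alpha)\leftarrow1/2$.
\ENDFOR
\IF{slot $j$ is nonempty and $\chi_j(\alpha_j)$ just changed}
\STATE If $\chi_j(\alpha_j)=1$, stop with \emph{success}.
\STATE Otherwise \emph{accept} $\alpha_j$: set $V\leftarrow V+\gen{b_{\alpha_j}}$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Report \emph{failure} and return $\chi_1,\ldots,\chi_T$.
\end{algorithmic}
\end{algorithm}

\begin{mylemma}\label{lem:scan}
Fix a factor $\pi$, and let $T\ge\mu$.
\begin{enumerate}[(i)]
\item A scan accepts at most $\mu$ times.
\item If $v_\pi\in V_\pi(S^\star)$, there is a set of items $O=\{(i,m_i):i\in S^\star\}$ such that $\sum_{\alpha\in O}\chi_j(\alpha)\ge1$ for every failed scan and every $j$.
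\item Let $y$ be a nonnegative vector indexed by the items, with sum at most $n$. Suppose that each slot independently holds $\alpha$ with probability $y(\alpha)/n$, and is empty with the remaining probability. For every $\theta\in(0,1/2]$, the probability that the scan fails and $\chi_j^Ty\ge1-1/n$ for all $j$ is at most
\[
(1-\theta)^{-\mu}\exp\big(-2\theta(T-\mu)(n-1)/n^2\big).
\]
\end{enumerate}
\end{mylemma}

Let $\mathcal P_k$ be the polytope of nonnegative vectors $(x,(y_\pi)_\pi)$ with
\[
\sum_{i=1}^nx_i\le k,\qquad\sum_{m=0}^ny_\pi(i,m)=x_i\quad\text{for all }i,\pi.
\]
Fix an integer $T\in[T_0,T_0+2]$, where
\[
T_0=\mu+\frac{n^2}{n-1}\,\rho(\mu,\ln(4n)).
\]

\begin{algorithm}[h]
\caption{Approximation algorithm for arbitrary $A$.}\label{alg:general}
\begin{algorithmic}
\STATE Start with $k=1$ and with no cuts.
\LOOP
\STATE Increase $k$ until some point of $\mathcal P_k$ satisfies all cuts.
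\STATE Let $(x,(y_\pi)_\pi)$ be such a point of least norm.
\STATE Independently for $j\in[T]$, put node $i_j=i$ in slot $j$ with probability $x_i/n$, and otherwise leave it empty.
\STATE Let $S$ be the set of nodes drawn.
\STATE If $\err(S)=0$ and $|S|\le\lceil Tk/n\rceil$, return $S$.
\FORALL{$\pi$}
\STATE Independently give each nonempty slot $j$ the item $(i_j,m)$ with probability $y_\pi(i_j,m)/x_{i_j}$.
\STATE Run Algorithm~\ref{alg:scan}. If it fails, add the cut $\chi_j^Ty_\pi\ge1$ for each $j$ such that the current point has $\chi_j^Ty_\pi<1-1/n$.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{mytheorem}\label{th:general}
For all rational $A$ and $v$, Algorithm~\ref{alg:general} runs in expected polynomial time. Its output always satisfies $\err(S)=0$ and
\[
|S|\le\big(1+O(1/\ln n)\big)\,\rho(\mu(A),\ln n)\,\opt,
\]
where the implied constant is absolute.
\end{mytheorem}

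\section{Examples and Discussions}\label{sec:ex}

\subsection{Shape of the Threshold}

By \eqref{eq:Gamma}, $\rho=L+\mu\ln2$ as long as $\mu\le L/(1-\ln2)\approx3.26L$. Beyond this point, $\rho$ is the solution in $(\mu/2,\mu)$ of
\[
2\rho-\mu-\mu\ln(2\rho/\mu)=L.
\]
Some rounded values are
\[
\begin{array}{c|cccccc}
\mu/L&0&1&2&3.26&10&100\\ \hline
\rho/L&1&1.69&2.39&3.26&7.58&57.4
\end{array}
\]
In particular, for $\mu=O(\log n)$ reachability has a logarithmic approximation, as controllability does.

Some upper limit on $\mu$ is necessary in Theorem~\ref{th:hard}. A standard partitioning argument gives ratio $O(n/\log n)$ for every system: split the nodes into $\lceil\log_2n\rceil$ nearly equal groups, and try all unions of groups. This is better than $\mu/2$ when $\mu$ is proportional to $n$.

\subsection{An Eigenspace with Paired Nodes}

The following example shows where the constants come from. Suppose that, in one eigenspace, the target is $z$ and the nodes contribute $\nu$ pairs of vectors $g_c$, $g_c+z$, where any $\mu-1$ of the $g_c$ are independent modulo $z$. Two nodes suffice if they form a pair. Without a complete pair, $\mu$ nodes are needed. This is the source of $\mu/2$.

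Now select each node independently with probability $q=1-e^{-t/\nu}$. The probability of selecting fewer than $\mu$ nodes and no complete pair is
\[
e^{-t}\sum_{j<\mu}2^j\binom{\nu}{j}q^j(1-q)^{\nu-j}.
\]
For $t>\mu$, one can choose $\nu$ so that $\nu q$ is close to $\mu$, and this probability is then roughly $2^\mu e^{-t}$. It drops to $e^{-L}$ at $t=L+\mu\ln2$. The proof of Lemma~\ref{lem:tests} makes this calculation precise.

\section{Concluding Remarks}\label{sec:con}

For multiplicities at most polylogarithmic in $n$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the best polynomial time ratio for minimal reachability up to a factor $1+o(1)$. It is $\rho(\mu,\ln n)$ for general systems at any fixed tolerance. For symmetric systems it is $\rho(\mu,\ln\min\{n,1/\delta\})$, as $\min\{n,1/\delta\}$ tends to infinity.

Three questions are not settled here. The first is the exact threshold when $\mu$ is a power of $n$. The second is the exact threshold for symmetric systems when both $\mu$ and $\delta$ are fixed. The third is whether Algorithm~\ref{alg:general} can be derandomized.

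\appendices

\section{Proofs of the Main Results}

\subsection{Lemma \ref{lem:tests}}

\begin{proof}
Fix a rational $\eta\in(0,\beta^3/300]$, and then $D\ge3$ with
\[
(1-1/D)^D\ge e^{-1-\eta},\qquad(1-2/D)^D\ge e^{-2-\eta}.
\]
Asymptotic notation refers to $L\to\infty$, with constants that depend only on $\beta$.

For a positive integer $c$, which we call a \emph{bucket}, let $g_c=(1,c,\ldots,c^{\mu-2},0)^T$. A \emph{word} is a $D$-tuple of vectors that has either $z$ in one position, or $g_c$ and $g_c+z$ in two positions, and zeros elsewhere. Assigning a word to each label defines a test $a$. We say that $X$ \emph{reads} the vectors in $a(X)$. The assignment is \emph{$d$-good} for $X$ if $X$ does not read $z$, does not read both vectors of any bucket, and reads vectors of at most $d$ buckets. This property passes to subsets of $X$. By the Vandermonde determinant, any $\mu-1$ of the $g_c$ are independent modulo $z$. Hence a $(\mu-1)$-good assignment rejects $X$.

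\emph{Step 1: the case $\mu>2t$.} We use $D$ tests. In the $j$-th, label $\lambda$ has $g_\lambda$ in position $j$ and $g_\lambda+z$ in position $j+1$, modulo $D$. If $X$ is rainbow and $|X|\le Dt$, then for some $j$ at most $2t\le\mu-1$ elements of $X$ lie in these two positions. That test rejects $X$. This proves the lemma in this case, once $e^{L_0/2}\ge D$.

From now on, $\mu\le2t$. By \eqref{eq:rho2} with $\theta=\beta/2$,
\[
\mu\le2(1-\beta)\rho(\mu,L)\le2L/\beta+(1-\beta/2)\mu .
\]
Thus $\mu\le4L/\beta^2$, and \eqref{eq:rho1} gives $t\le5L/\beta^2$. Moreover, $2\theta t\le(1-\beta)(L-\mu\ln(1-\theta))$ for all $\theta\in[0,1/2]$, so
\begin{equation}\label{eq:rate}
t\,\Gamma(\mu/t)\le(1-\beta)L.
\end{equation}
Let $\kappa$ be the largest multiple of $\eta$ that is at most $\max\{0,\mu/t-3\eta\}$. It takes one of finitely many values in $[0,2)$, and $0\le\mu/t-\kappa\le4\eta$. Choose powers of two $J\in[t^{1/3},2t^{1/3})$ and $R\in[4(Dt)^2,8(Dt)^2)$, and let
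\[
\tau=\lceil(1+\eta)t/J\rceil=\Theta(L^{2/3}).
\]
A \emph{pattern} is a rainbow subset of $[D]\times[R]$ of size $D\tau$.

\emph{Step 2: random words.} We assign independent random words to the labels in $[R]$ so that, for each pattern, the assignment is $\kappa\tau$-good with probability at least
\[
q=\exp\big(-(\Gamma(\kappa)+2\eta)\tau\big).
\]
The elements of a pattern have distinct labels, so they read independent vectors.

If $\kappa=0$, put $z$ in a uniform position. A pattern reads only zeros with probability $(1-1/D)^{D\tau}\ge q$.

If $1\le\kappa<2$, give label $\lambda$ the vectors $g_\lambda$ and $g_\lambda+z$, in a uniform ordered pair of distinct positions. Let $d=\lfloor\kappa\tau\rfloor$. Exactly $d$ elements of a pattern read a nonzero vector with probability
\[
\binom{D\tau}{d}\Big(\frac2D\Big)^d\Big(1-\frac2D\Big)^{D\tau-d}\ge\frac{(2\tau)^d}{d!}\Big(1-\frac2D\Big)^{D\tau},
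\]
where we used $\binom{D\tau}{d}\ge((D-2)\tau)^d/d!$. By Stirling's formula, the logarithm of the right side is at least $(\kappa+\kappa\ln(2/\kappa)-2-\eta)\tau-o(\tau)$. By \eqref{eq:Gamma}, this exceeds $\ln q$ for large $L$.

If $0<\kappa<1$, fix a rational $\omega>0$ with
\[
\kappa-\eta<\omega\big(1-e^{-D/((D-1)\omega)}\big)<\kappa .
\]
This is possible because the middle expression is continuous, with limits $0$ and $D/(D-1)$ as $\omega\to0$ and $\omega\to\infty$. Let $\nu=\lceil\omega\tau\rceil$. Give each label a uniform bucket in $[\nu]$, and put its two vectors in a uniform ordered pair of distinct positions. Suppose we specify which $d$ elements of a pattern read nonzero vectors, and also their buckets, of which $Y$ are distinct. The probability that this occurs, and that no bucket has both of its vectors read, is
\[
(1-2/D)^{D\tau-d}(D\nu)^{-d}\,2^Y.
\]
Consider a second experiment, in which each of the $D\tau$ elements independently enters a uniform bucket with probability $1/(D-1)$, and enters no bucket otherwise. There, the same specification has probability
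\[
\Big(\frac{D-2}{D-1}\Big)^{D\tau-d}\big((D-1)\nu\big)^{-d}.
\]
The quotient of the two expressions is $(1-1/D)^{D\tau}2^Y$. The assignment is therefore $\kappa\tau$-good with probability
\[
(1-1/D)^{D\tau}\;\mathbb E\big[2^Y;\,Y\le\kappa\tau\big],
\]
where $Y$ counts the occupied buckets in the second experiment. Its mean is $\nu\big(1-(1-\frac1{(D-1)\nu})^{D\tau}\big)$, so $\mathbb E[Y]/\tau$ tends to a point of $(\kappa-\eta,\kappa)$. One element changes $Y$ by at most $1$, so the Efron--Stein inequality bounds the variance of $Y$ by $D\tau$. Hence $(\kappa-\eta)\tau\le Y\le\kappa\tau$ with probability $1-o(1)$. For large $L$, the displayed probability is thus at least $\frac12e^{-(1+\eta)\tau}2^{(\kappa-\eta)\tau}\ge q$.

\emph{Step 3: a family for all patterns.} There are at most $(DR)^{D\tau}=e^{o(L)}$ patterns. For any collection of them, the method of conditional expectations finds an assignment that is $\kappa\tau$-good for at least a fraction $q$ of the collection. Each conditional probability involves $D\tau$ labels, with $L^{O(1)}$ possible words each, so it can be computed by enumeration in time $e^{o(L)}$. We repeat this on the remaining patterns. In time $e^{o(L)}$, we obtain a family $\mathcal F$ that contains a $\kappa\tau$-good assignment for every pattern, with
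\[
|\mathcal F|\le1+q^{-1}D\tau\ln(DR).
\]
The Lipschitz property of $\Gamma$ and \eqref{eq:rate} give
\begin{align}
\ln|\mathcal F|^J&\le(1+\eta)t\big(\Gamma(\mu/t)+6\eta\big)+o(L)\nonumber\\
&\le(1-\beta)L+13\eta t+o(L)\nonumber\\
&\le(1-3\beta/4)L+o(L).\label{eq:F}
\end{align}

\emph{Step 4: the tests.} Take a pairwise independent family of at most $(2NJR)^2$ maps from $[N]$ to $[J]\times[R]$, for example truncated affine maps over a field of characteristic two. We form one test for each map and each tuple $(a_1,\ldots,a_J)\in\mathcal F^J$. First rename the buckets so that different $a_b$ use disjoint sets of buckets. Then give a label that is mapped to $(b,r)$ the word that $a_b$ gives to $r$. By \eqref{eq:F}, the number of tests and the running time are as claimed.

Let $X$ be rainbow with $|X|\le Dt$, and choose the map uniformly. It fails to be injective on the labels of $X$ with probability at most $1/8$. The number of these labels that are sent to a given block $b$ has mean and variance at most $Dt/J$. By Chebyshev's inequality, some block receives more than $D\tau$ of them with probability at most $J^2/(\eta^2Dt)=o(1)$.

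For at least half of the maps, therefore, the part of $X$ in each block is contained in a pattern. For each such map, some tuple in $\mathcal F^J$ gives a test that is $\kappa\tau J$-good for $X$. Either $\kappa=0$, or $\kappa t\le\mu-3\eta t$ and
\[
\kappa\tau J\le\kappa t+2\eta t+2J\le\mu-\eta t+2J\le\mu-1
\]
for large $L$. In both cases, the test rejects $X$. The fraction of tests that reject $X$ is thus at least $1/(2|\mathcal F|^J)$, and \eqref{eq:F} completes the proof.
\end{proof}

\subsection{Lemma \ref{lem:systems}}

\begin{proof}
A \emph{cell} is a triple $(j,u,r)$ with $j\in[D]$, $u\in\mathcal U$ and $r\in[\deg u]$. There are $K=D|\mathcal E|$ cells. The column indices are the pairs consisting of a cell and a label $\sigma\in[N]$.

We draw a random \emph{star} as follows. Choose $w\in\mathcal W$ with probability proportional to its degree. Independently for each $j\in[D]$, choose a uniform edge $\xi_j=(u_j,w)$ at $w$ and a uniform $r_j\in[\deg u_j]$. The cells of the star are the $(j,u_j,r_j)$. Each cell belongs to the star with probability $1/|\mathcal E|$.

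There are at most $N^{2D}$ stars. We list each star $\lceil N^{2D}\Pr[\text{star}]\rceil$ times. The list has at most $2N^{2D}$ entries, and an event of probability $\epsilon$ accounts for at least a fraction $\epsilon/2$ of them.

We form one matrix for each entry of this list and each test $a$ of Lemma~\ref{lem:tests}. Its column with index $((j,u_j,r_j),\sigma)$ is $a(j,f_{\xi_j}(\sigma))$, whenever $f_{\xi_j}(\sigma)$ is defined. All its other columns are zero.

(i) Take a labeling that satisfies all edges, and select in each cell $(j,u,r)$ the label of $u$. If the center of a star has label $\lambda$, the selected columns include $a(j,\lambda)$ for all $j\in[D]$. Their span contains $z$.

(ii) Suppose that at most $(1-\beta)tK$ indices are selected. The cells of a random star contain on average at most $(1-\beta)Dt$ of them. Call the star \emph{light} if they contain at most $Dt$. By Markov's inequality, this has probability at least $\beta$. Let $X$ be the set of pairs $(j,f_{\xi_j}(\sigma))$, where $\sigma$ is selected in the $j$-th cell of the star. If $X$ is not rainbow, then two positions $j<j'$ share a label.

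Fix $j<j'$, and consider the following random labeling, with arbitrary labels wherever the rule is undefined. A vertex $u$ picks a uniform $r\in[\deg u]$, and takes a uniform selected label of the cell $(j,u,r)$. A vertex $w$ picks a uniform edge $\xi'=(u',w)$, a uniform $r'\in[\deg u']$ and a uniform selected label $\sigma'$ of $(j',u',r')$, and it takes $f_{\xi'}(\sigma')$. For a uniform edge $\xi=(u,w)$, the tuple $(\xi,r,\xi',r')$ has the distribution of positions $j$ and $j'$ of a star. Therefore, the value is at least
\[
(Dt)^{-2}\Pr[\text{light, and $j,j'$ share a label}].
\]
There are fewer than $D^2/2$ pairs $j<j'$. So the probability that the star is light and $X$ is not rainbow is at most $\beta/2$. Consequently, for at least a fraction $\beta/4$ of the list, $X$ is rainbow and $|X|\le Dt$. For these entries, each test that rejects $X$ gives an unsolved matrix, and Lemma~\ref{lem:tests} applies.
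\end{proof}

\subsection{Lemma \ref{lem:realize}}

\begin{proof}
A \emph{mode} is a pair $(\ell,\zeta)\in[p]\times[Z]$. Let $H$ be the power of two with $pZ<H\le2pZ$. Assign to the modes distinct nonconstant rows $h_{\ell\zeta}$ of the Sylvester--Hadamard matrix of order $H$. These $\pm1$ vectors are orthogonal to each other and to $\mathbf 1$. Let $u$ be the largest absolute value of an entry of the $U_\ell$, and let $W=nZ(\mu u)^{\mu+1}$.

Both instances have \emph{ordinary nodes} $(i,r)\in[m]\times[H]$, some \emph{ports}, and further nodes that bring the total to $n$. To each mode we attach a $\mu\times n$ matrix $Q_{\ell\zeta}$, whose column at $(i,r)$ is $h_{\ell\zeta}(r)U_\ell e_i$. The first instance has $Z$ ports, and the column of $Q_{\ell\zeta}$ at port $\zeta$ is $Wz$. In the second instance, each mode has two ports of its own, where its columns are $Wz$ and $-Wz$. All other columns are zero. Let $E_{\ell\zeta}$ be the row space of $Q_{\ell\zeta}$, which has dimension at most $\mu$.

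\emph{First instance.} The spaces $E_{\ell\zeta}$ are linearly independent. Indeed, suppose that $\sum Q_{\ell\zeta}^Ty_{\ell\zeta}=0$. On the ordinary nodes the summands are orthogonal, so $U_\ell^Ty_{\ell\zeta}=0$ for every mode. Since $z$ is in the column span of $U_\ell$, we also have $z^Ty_{\ell\zeta}=0$, and every summand vanishes.

Let $v$ be the indicator vector of the ports. Since $Q_{\ell\zeta}v=Wz\neq0$, the spaces $E_{\ell\zeta}$ and $v^\perp$ together span $\Q^n$. We can thus complete the $E_{\ell\zeta}$ to a direct decomposition of $\Q^n$ by adding lines in $v^\perp$. Let $A$ have these summands as left eigenspaces, with eigenvalues $-1,-2,\ldots$.

\emph{Second instance.} Here the $E_{\ell\zeta}$ are orthogonal to each other and to $\mathbf 1$. Complete them to an orthogonal decomposition of $\mathbf 1^\perp$ by adding rational lines, and let $\Pi_1,\Pi_2,\ldots$ be the orthogonal projections onto the summands. Set
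\[
-A'=\sum_r(n^2+r)\Pi_r=n^2I-n\mathbf 1\mathbf 1^T+\sum_rr\Pi_r .
\]
The last sum has operator norm at most $n-1$. Thus $-A'$ is symmetric, with zero row sums and negative off-diagonal entries, and $A'$ is a consensus matrix. For each mode, project the unit vector of its first port orthogonally onto $E_{\ell\zeta}$, and let $v'$ be the sum of these projections. Then $Q_{\ell\zeta}v'=Wz$ and $\|v'\|^2\le pZ$.

Both constructions use only rational elimination and orthogonalization, so they take polynomial time. Both matrices have multiplicities at most $\mu$.

(i) Let $S$ consist of the nodes $(i,1)$, where $i$ runs over the $K$ given indices. For each mode, $Wz$ is a combination of the columns of $Q_{\ell\zeta}$ indexed by $S$. The spectral projection of this mode has the same kernel as $Q_{\ell\zeta}$, and it is a polynomial in the system matrix. Hence it maps the target into $\mathcal S(S)$. All other spectral projections annihilate the target. So $\err(S)=0$.

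(ii) Let $|S|\le k$. At most $k$ indices $i$ have a node $(i,r)$ in $S$. Suppose that they do not solve $U_\ell$. Then some $y$ with $y^Tz=1$ is orthogonal to the corresponding columns of $U_\ell$. By Cramer's rule, we may take its entries to be at most $\mu!\,u^\mu$ in absolute value. The left eigenvector
\[
\psi_{\ell\zeta}=Q_{\ell\zeta}^Ty/W
\]
has inner product $1$ with the target. Its restriction to the ordinary nodes has norm at most $1/Z$, and vanishes on $S$. If $S$ contains no port of the mode, then $\psi_{\ell\zeta}$ vanishes on all of $S$, and so it is orthogonal to $\mathcal S(S)$.

In the first instance, fix one unsolved $U_\ell$. Let $x\in\mathcal S(S)$, and let $s$ be the norm of its restriction to the ordinary nodes. For each port $\zeta\notin S$, the equation $\psi_{\ell\zeta}^Tx=0$ gives $|x_\zeta|\le s/Z$. Therefore,
\begin{align*}
\|v-x\|^2&\ge s^2+\sum_{\zeta\notin S}(1-2s/Z)\\
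&\ge s^2+Z-k-2s\ge Z-k-1.
\end{align*}
Since $\|v\|^2=Z$, this is the first bound.

In the second instance, we may assume $k\le Z$. At least $\phi p(Z-k)$ modes have an unsolved matrix and no port in $S$. Their vectors $\psi_{\ell\zeta}$ are mutually orthogonal and have squared norm at most $3$. For $x\in\mathcal S(S)$, they satisfy $\psi_{\ell\zeta}^T(v'-x)=1$. Bessel's inequality gives $\|v'-x\|^2\ge\phi p(Z-k)/3$, and the second bound follows.
\end{proof}

\subsection{Theorem \ref{th:hard}}

\begin{proof}
Fix a rational $\beta\in(0,\gamma/4]$, and take $D$ and $L_0$ from Lemma~\ref{lem:tests}. Consider a Label Cover instance of size $N$, which we may assume to be large. Set
\[
n=N^{\lceil(4D+16)/\beta\rceil},\qquad\mu=\mu(n),\qquad Z=N^3.
\]
Let $L^\star=\ln n$ in case (a), and $L^\star=\ln\min\{n,1/\delta(n)\}$ in case (b). By choosing $\delta_0$ small, we make $L^\star$ larger than any required constant that depends only on $\beta$. Compute an integer $L\in[L^\star-2,L^\star]$, and an integer $t$ that is at most $(1-\beta)\rho(\mu,L)$ and within $2$ of it. Then $L\ge L_0$ and $t\ge L/2$. Also, since $\rho(\mu,L)\ge(1-2/L^\star)\rho(\mu,L^\star)$ and $\rho(\mu,L^\star)\ge L^\star$,
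\begin{align}
(1-\beta)t&\ge(1-2\beta-4/L^\star)\rho(\mu,L^\star)\nonumber\\
&\ge(1-\gamma)\rho(\mu,L^\star).\label{eq:gap}
\end{align}
We have $t\le L+\mu=(\ln N)^{O(1)}$. So $t\le N$, and by \cite{ds} it is NP-hard to distinguish value $1$ from value at most $\beta/(D^4t^2)$.

Apply Lemma~\ref{lem:systems}. If $z$ is outside the column span of some $U_\ell$, the value is not $1$, and the instance is decided. Otherwise apply Lemma~\ref{lem:realize}, which is allowed because
\[
4pZm\le8DN^{2D+7}n^{1-\beta/2}\le n.
\]
Use the first instance in case (a) and the second in case (b). The total time is polynomial in $N$, since $e^L\le n$. Let $k=\lfloor(1-\beta)tK\rfloor\le DN^2$.

If the value is $1$, then $\opt\le K$. By \eqref{eq:gap}, an algorithm with the stated ratio returns a set of at most $k$ nodes that meets the tolerance.

If the value is at most $\beta/(D^4t^2)$, no such set exists. Indeed, let $|S|\le k$. In case (a), $\err(S)\ge1-(k+1)/Z>1-\gamma$. In case (b),
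\[
\err(S)\ge\phi/6=(\beta/24)e^{-(1-\beta/2)L}>e^{-L}\ge\delta(n).
\]
The algorithm therefore distinguishes the two cases. This gives $\mathrm P=\mathrm{NP}$ if it is deterministic, and $\mathrm{NP}\subseteq\mathrm{BPP}$ if it is randomized.

Finally, if $\mu(n)\le2^{(\ln n)^{1-c}}$, then $t\le2^{O((\ln N)^{1-c})}\le N$. The same proof applies, starting from the quasi-polynomial reduction with soundness $2^{-(\ln N)^{1-c/2}}$.
\end{proof}

\subsection{Theorem \ref{th:greedy}}

\begin{proof}
Let $S^\star$ be optimal, let $S$ be the current set, and let $\pi$ be open. Write $\Phi_\pi$ for its term in $\Phi(S)$. Since $v_\pi\in V_\pi(S^\star)$, some $i\in S^\star$ has $P_\pi e_i\notin V_\pi(S)$.

If there is exactly one such $i$, adding it closes $\pi$, and lowers the term by $\Phi_\pi\ge2\theta\Phi_\pi$. If there are at least two, adding any one of them closes $\pi$ or raises $r_\pi$, and so lowers the term by at least $\theta\Phi_\pi$. No term ever increases. Summing over $\pi$, we get
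\[
\sum_{i\in S^\star}\big(\Phi(S)-\Phi(S\cup\{i\})\big)\ge2\theta\,\Phi(S).
\]
Each iteration thus adds a new node. There are at most $n$ iterations, each consisting of rank computations. After $j$ of them,
\[
\Phi(S)\le e^{-2\theta j/\opt}\,\Phi(\emptyset).
\]
An open factor has $r_\pi(S)\le\mu-1$. We use this just before the last iteration, when $j$ is one less than the size of the output.

(a) Here $\Phi(\emptyset)\le n$ and $\Phi(S)\ge(1-\theta)^{\mu-1}$. Hence $j\le\rho_\theta(\mu-1,\ln n)\,\opt$. On termination, all factors are closed.

(b) The spaces $M_\pi$ are mutually orthogonal, so $\Phi(\emptyset)=1$. Also, $\Phi(S)>\delta(1-\theta)^{\mu-1}$. Hence $j<\rho_\theta(\mu-1,\ln(1/\delta))\,\opt$. On termination, the sum of the $v_\pi$ over the closed factors lies in $\mathcal S(S)$, and its squared distance from $v$ is at most $\delta\|v\|^2$.

For the last statement, use (b) if $A$ is symmetric and $\delta\ge1/n$, and use (a) otherwise. In both cases, the second argument $L$ of $\rho_\theta$ is at most $\ln n$. Choose a rational $1/\theta$ that exceeds its optimal value for $\rho(\mu,L)$ by at most $1/n$. Since $-\ln(1-\theta)/\theta$ increases with $\theta$, we get $\rho_\theta(\mu,L)\le\rho(\mu,L)+L/(2n)\le\rho(\mu,L)+1$. It remains to use $\opt\ge1$.
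\end{proof}

\subsection{Lemma \ref{lem:scan}}

\begin{proof}
Write $M$ and $v$ for $M_\pi$ and $v_\pi$. The space $M$ is a module over $\mathcal R=\Q[s]/(\pi^n)$, where $s$ acts as $A$, and its submodules are its invariant subspaces. Every element of $\mathcal R$ is a unit times $\pi^m$, for some $0\le m\le n$. We refer to the iteration $(h,j)$ as a step, and call an item \emph{marked} for slot $j$ if its entry in $\chi_j$ is nonzero. Throughout a scan $v\notin V$, because $v\neq0$ and an accepted item has just received the mark $1/2$.

(i) After step $(h,j)$, the item in slot $j$ has either been accepted, or is unmarked for that slot. In both cases, its vector lies in $V+\gen v+\pi^hM$. Therefore, during all steps with first index $h$, the vector of every drawn item lies in $V+\gen v+\pi^{h-1}M$. For $h=1$ this is trivial. Consider the submodule
\[
Y=\{w\in M:\pi^{h-1}w\in V+\gen v+\pi^hM\}.
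\]
It contains $\pi M$. It does not shrink when $V$ grows, and multiplying its defining relation by $\pi$ shows that it does not shrink when $h$ increases.

Suppose that an item with vector $b$ is accepted at step $(h,j)$. Write $b=u+\pi^{h-1}w$, with $u\in V+\gen v$ and $w\in M$. Before the acceptance $b\notin H$, so $w\notin Y$. After it $b\in V$, so $w\in Y$. Thus each acceptance raises the dimension of $Y/\pi M$ over the field $\mathcal R/(\pi)$. By \eqref{eq:gens}, this dimension is at most $\mu$.

(ii) Express $v$ as an $\mathcal R$-combination of the vectors $P_\pi e_i$, $i\in S^\star$, and write the $i$-th coefficient as a unit times $\pi^{m_i}$. This defines $O$, independently of the scan, and gives
\begin{equation}\label{eq:units}
v=\sum_{\alpha\in O}c_\alpha b_\alpha,\qquad\text{all }c_\alpha\text{ units}.
\end{equation}
Fix a failed scan and a slot $j$.

We first show that some item of $O$ is marked for slot $j$. Suppose not, and consider step $(n,j)$, where $H=V+\gen v$. Each $\alpha\in O$ has $b_\alpha\in V+d_\alpha v$ for some $d_\alpha\in\mathcal R$. The element $d_\alpha$ is not a unit, since otherwise $\alpha$ would receive the mark $1$. By \eqref{eq:units}, $(1-\pi d)v\in V$ for some $d\in\mathcal R$. As $1-\pi d$ is a unit, this contradicts $v\notin V$.

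Now consider the first step at which an item of $O$ is marked for slot $j$. If some item of $O$ receives the mark $1$, we are done. Otherwise, some $\alpha\in O$ has $b_\alpha\notin H$. The submodule $H$ contains $v$, and $c_\alpha$ is a unit. So, by \eqref{eq:units}, a second item of $O$ also has its vector outside $H$. Both items receive the mark $1/2$ at this step.

(iii) The \emph{record} of a scan is the list of its accepted items, together with the steps at which they were accepted. The record of a failed scan determines $V$ at every step, and hence all the marks. Fix such a record. Let $\mathcal J$ be the set of slots that occur in it, so that $|\mathcal J|\le\mu$ by (i). With the final marks, put
\[
f_j=\sum_{\chi_j(\alpha)=1}\frac{y(\alpha)}n,\qquad r_j=\sum_{\chi_j(\alpha)=1/2}\frac{y(\alpha)}n .
\]
By induction on the steps, the scan fails with this record if and only if each slot $j\in\mathcal J$ holds its recorded item $\alpha_j$, and each other slot $j$ is empty or holds an item that is never marked for $j$. This has probability
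\[
P=\prod_{j\in\mathcal J}\frac{y(\alpha_j)}n\prod_{j\notin\mathcal J}(1-f_j-r_j).
\]

Consider a modified scan, in which each slot also has an independent coin that shows heads with probability $1-\theta$. The modified scan never stops early. It accepts the item of a slot only if that item has just received the mark $1/2$ and the coin shows heads. By the same induction, it produces the fixed record with probability
\[
P'=\prod_{j\in\mathcal J}\frac{(1-\theta)y(\alpha_j)}n\prod_{j\notin\mathcal J}\big(1-(1-\theta)r_j\big).
\]
Different records are disjoint events, so the numbers $P'$ sum to at most $1$. Since $2\theta\le1$,
\begin{align*}
\frac{1-f_j-r_j}{1-(1-\theta)r_j}&=1-\frac{f_j+\theta r_j}{1-(1-\theta)r_j}\\
&\le1-2\theta(f_j+r_j/2)\le e^{-2\theta\chi_j^Ty/n}.
\end{align*}
If the record has $\chi_j^Ty\ge1-1/n$ for all $j$, it follows that
\[
P\le(1-\theta)^{-\mu}e^{-2\theta(T-\mu)(n-1)/n^2}P'.
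\]
Summing over these records proves the claim.
\end{proof}

\subsection{Theorem \ref{th:general}}

\begin{proof}
Let $S^\star$ be optimal. Let $x^\star$ be its indicator vector, and let $y_\pi^\star$ be the indicator vector of the set $O$ in Lemma~\ref{lem:scan}(ii). This point lies in $\mathcal P_{\opt}$ and satisfies every cut that can be generated. Hence $k\le\opt\le n$ throughout, and the sampling probabilities are well defined.

The output satisfies $\err(S)=0$ and $|S|\le(T/n+1)\,\opt$. By \eqref{eq:rho1} and $\mu\le n$,
\begin{align*}
T/n+1&=\rho(\mu,\ln(4n))+O(1)\\
&\le\big(1+O(1/\ln n)\big)\rho(\mu,\ln n).
\end{align*}

We next show that each round, whatever the past, returns a set or adds a cut with probability at least $1/4$. The number of nonempty slots is binomial, with mean at most $Tk/n$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ \cite{kb}. So $|S|>\lceil Tk/n\rceil$ with probability at most $1/2$.

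A successful scan for $\pi$ implies $v_\pi\in V_\pi(S)$. Therefore, if $\err(S)>0$ and no cut is added, the event in Lemma~\ref{lem:scan}(iii) occurs for some $\pi$. Take the $\theta$ that attains $\rho(\mu,\ln(4n))$. By the choice of $T$, this event has probability at most $1/(4n)$ for each of the at most $n$ factors. The claim follows.

It remains to bound the number of rounds that add a cut. Let $\xi$ be the point used in such a round, and let $\xi'$ be the next point, with the same $k$. The point $\xi$ has least norm in a convex set that contains $\xi'$, so
\[
\|\xi'\|^2\ge\|\xi\|^2+\|\xi'-\xi\|^2 .
\]
The new cut holds at $\xi'$, is violated by more than $1/n$ at $\xi$, and has $\|\chi_j\|^2\le n(n+1)$. Hence $\|\xi'-\xi\|^2\ge1/(2n^4)$. All points of $\mathcal P_k$ have squared norm at most $(n+1)k^2\le2n^3$. So there are $O(n^7)$ such rounds for each $k$, and the expected total number of rounds is $O(n^8)$.

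Finally, $T=O(n^2)$, so there are polynomially many cuts, all with coefficients in $\{0,1/2,1\}$. The point of least norm solves a convex quadratic program. It is rational, and can be found exactly in polynomial time \cite{ktk}. Sampling with rational probabilities takes expected polynomial time, and the scans consist of rank computations on rational matrices of polynomial size.
\end{proof}

\end{document}
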